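# Streaming PCA: Oja's Algorithm Cannot Match Matrix Bernstein, and Its Exact Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Jin, Kakade, Netrapalli and Sidford showed that Oja's algorithm attains the accuracy given by the matrix Bernstein inequality after a burn-in proportional to $\log^2 d$. The batch method needs only $\log d$. We determine how much of this difference a better analysis or better step sizes can remove. In their model, with the best deterministic step sizes, the worst-case burn-in is $\Theta(\rho\log d\,\log\log d)$, where $\rho$ measures the noise against the eigengap. For $k$ components it is $\Theta(\rho\log d\,\log(k\log d))$. The lower bounds already hold for covariance estimation from bounded vectors.

We also give two examples with i.i.d. samples. For every constant step size, however small, there is a bounded positive semidefinite distribution with constant eigengap on which the expected squared overlap with the top eigenvector never exceeds $1/100$. For $k=d/2$, there is a distribution of unit vectors on which batch PCA needs $O(d\log d)$ samples and Oja's algorithm needs $\Omega(d\log^2 d)$ under every step size schedule.

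## 1 Introduction

Principal component analysis (PCA) asks for the leading eigenvectors of a matrix that is observed through random samples. When the samples cannot be stored, the usual tool is Oja's algorithm [1]. Jain et al. [2] compared it with the batch method under the hypotheses of the matrix Bernstein inequality. We use their model, which is the case $k=1$ of the following.

**Definition 1 (Streaming PCA).** Let $1\le k\le d/2$. An *instance* is a sequence of independent random matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$, not necessarily symmetric or identically distributed, such that

1. $\mathbb E A_i=\Sigma$ for a symmetric positive semidefinite (PSD) matrix $\Sigma$;
2. $\|A_i-\Sigma\|\le\mathcal M$ almost surely;
3. $\mathbb E(A_i-\Sigma)(A_i-\Sigma)^\top$ and $\mathbb E(A_i-\Sigma)^\top(A_i-\Sigma)$ have norm at most $\mathcal V$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, assume $\Delta=\lambda_k-\lambda_{k+1}>0$, and put
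$$\rho=\max\{\mathcal V/\Delta^2,\ \mathcal M/\Delta,\ \lambda_k/\Delta\}.$$
The error $\operatorname{err}(W)$ of a $k$-dimensional subspace $W$ is the squared sine of its largest principal angle to the top $k$-dimensional eigenspace of $\Sigma$.

The benchmark is the following standard consequence of matrix Bernstein [3] and Wedin's theorem [4].

**Theorem 1.1 (Batch method).** *With $O(\rho\log d)$ samples, the top eigenspace of the symmetrized sample mean has error at most $1/2$ with probability at least $3/4$.*

The guarantee of [2, Theorem 1.2] has the same $1/n$ term as the batch bound. However, it takes effect only after a number of samples of order
$$\frac{\mathcal M\log d}{\Delta}+\frac{(\mathcal V+\lambda_1^2)\log^2d}{\Delta^2}.$$
Even when $\lambda_1/\Delta$ is constant, this can exceed Theorem 1.1 by a factor $\log d$. We therefore ask:

> *Can any choice of step sizes make Oja's algorithm match matrix Bernstein? If not, what is the smallest possible loss?*

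**Algorithm 1 (Oja's algorithm).** Draw a uniformly random $k$-dimensional subspace $W_0$. For $i=1,\dots,n$, set $W_i=(I+\eta_iA_i)W_{i-1}$. Output $W_n$. When $k=1$, write $w_i$ for a unit vector spanning $W_i$.

Fix $\mathcal M,\mathcal V$ and the eigenvalues. The *burn-in* is the least $n$ for which some deterministic $\eta_1,\dots,\eta_n\ge0$ give error at most $1/2$, with probability at least $3/4$, on every instance with those values. Let $n^*(d,k,\rho)$ be its supremum over all values whose parameter is at most $\rho$.

**Theorem 1.2 (Exact burn-in).** *For all sufficiently large $d$, all $k\le d/2$ and all $\rho\ge48$,*
$$n^*(d,k,\rho)=\Theta\big(\rho\,\log d\,\log(k\log d)\big).$$
*In particular, $n^*(d,1,\rho)=\Theta(\rho\log d\log\log d)$. The lower bound uses symmetric PSD samples with $\lambda_k/\Delta\le26$. If $\rho\ge8d$, it holds with $A_i=x_ix_i^\top$ and $\|x_i\|\le1$.*

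So the second logarithm in [2] can be reduced to $\log\log d$ and no further. For $k=1$, the lower bound lets the distribution vary with $i$, as Definition 1 allows. The next theorem shows that the same mechanism can operate on i.i.d. data.

**Theorem 1.3 (No constant step size is safe).** *Let $k=1$, $0<\eta\le1$ and $\log\log d\ge C/\eta^2$. There is a distribution on symmetric matrices $0\preceq A\preceq I$, whose mean has eigengap $1/4$ and top eigenvector $v$, such that Algorithm 1 with i.i.d. samples and $\eta_i\equiv\eta$ satisfies*
$$\mathbb E\langle w_n,v\rangle^2\le1/100\qquad\text{for every }n\ge0.$$
*For $n\ge e^{C/\eta^2}$, this holds from every initial vector, including $v$ itself.*

Linearizing the iteration near $v$ suggests a long-run error of $O(\eta\mathcal V/\Delta)$. Theorem 1.3 shows that no such bound holds uniformly in the dimension, although $\mathcal M,\mathcal V,\lambda_1$ and $1/\Delta$ are bounded by absolute constants.

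With many components, the full factor $\log^2d$ is necessary for one fixed distribution.

**Theorem 1.4 (Many components).** *For $k\le d/2$ and $\rho\ge3$, there is an i.i.d. instance with parameter $\rho$ and the following property. If $n\le c\rho\log^2k$, then $\operatorname{err}(W_n)>1/2$ with probability $1-o(1)$ as $k\to\infty$. This holds for all nonnegative step sizes, including random ones independent of the samples and of $W_0$. For $d=2k$ and $\rho=3k$, the samples are $xx^\top$ with $\|x\|=1$.*

### 1.1 Comparison with Existing Results

The table lists the number of samples needed for constant error with constant probability, when $\lambda_k/\Delta=O(1)$.

| Method | Components | Samples |
|---|---|---|
| Batch (Theorem 1.1) | $k$ | $O(\rho\log d)$ |
| Oja, Jain et al. [2] | $1$ | $O(\rho\log^2d)$ |
| Oja, Huang et al. [5] | $k$ | $O\big(k(M_k/\Delta)^2\log^4(dM_k/\Delta)\big)$ |
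| Oja, Gu et al. [6] | $1$ | $\widetilde O(\rho)$ |
| Oja, **this work** | $k$ | $\Theta(\rho\log d\log(k\log d))$ |

Here $M_k$ is the almost sure bound of [5] on the Euclidean norm of the top $k$ singular values of $A_i-\Sigma$. The result of [6] needs no almost sure bound.

The lower bounds of [6, 7, 8] are statistical. They apply to the batch method too, so they cannot separate it from Oja's algorithm. Dey [9] found a threshold of order $d\log d$ for Oja's algorithm on Gaussian data, which is the order $\rho\log d$ that Theorem 1.1 allows. We know of no earlier lower bound that exceeds this order at constant success probability and constant relative gap.

For a concrete case, take vectors of norm at most one with covariance $(I+e_1e_1^\top)/(4d)$. Matrix Bernstein asks for $O(d\log d)$ samples, and [2] asks for $O(d\log^2d)$. The worst case for optimally tuned Oja is $\Theta(d\log d\log\log d)$.

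### 1.2 Additional Related Work

**Adversarial data.** Price and Xun [10] and Kacham and Woodruff [11] study worst-case data, and [11] includes a random-order instance that defeats fixed learning rates. Closest to our construction is Zheng's proof that Oja's algorithm can have linear regret [12]. It uses an exact identity for products of planar PSD matrices, and rescales rank-one inputs against a known schedule. Those inputs are deterministic. Ours must all have the same mean, so an identity of this kind can occur only on a rare event.

**Random matrix products.** Kifer [13] showed that a rare exchange of an expanding and a contracting direction can destroy the top Lyapunov exponent. Theorem 1.3 produces a related collapse, with every factor positive definite and arbitrarily close to the identity. The tradeoff behind Theorem 1.4 resembles that between temperature and time in simulated annealing [14].

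**Upper bounds.** We adopt the operator viewpoint of [2] and the tangent matrices of [5, 7]. Our concentration step combines the method of Ahlswede and Winter [15] with Minsker's device for removing the ambient dimension [16].

### 1.3 Notation

Norms are Euclidean or spectral unless marked $F$, and logarithms are natural. The letters $c,C$ denote positive absolute constants. Every $o(1)$ is uniform in the step sizes and in $\rho$. We write $P$ for the projector onto the top eigenspace and $P_W$ for the projector onto $W$.

### 1.4 Paper Organization

Section 2 collects basic facts. Section 3 explains the approach and states two technical theorems. Section 4 deduces Theorem 1.2. Section 5 proves the technical theorems and Theorems 1.3 and 1.4. Section 6 lists what remains open.

## 2 Preliminaries

**Lemma 2.1 (Basic facts).**

(a) *If $0\preceq A_i\preceq I$, one may take $\mathcal M=1$ and $\mathcal V=\lambda_1$. Also, $I+\eta_iA_i$ shortens no vector.*

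(b) *For unit vectors $w\in W$ and $v\in\operatorname{range}P$, we have $\operatorname{err}(W)\ge1-\|Pw\|^2$ and $\operatorname{err}(W)\ge1-\|P_Wv\|^2$. If $W$ is the column span of $\binom IZ$ in the eigenbasis of $\Sigma$, then $\operatorname{err}(W)\le\|Z\|^2$.*

(c) *If $G$ is a $k\times k$ standard Gaussian matrix and $Y$ is fixed, then $\|(G+Y)^{-1}\|\le k^{3/2}/\delta$ with probability at least $1-\delta$.*

*Proof.* For (a), use $-I\preceq A_i-\Sigma\preceq I$ and $\mathbb E(A_i-\Sigma)^2\preceq\mathbb EA_i^2\preceq\Sigma$. Part (b) follows from the definition of principal angles. For (c), the norm of row $j$ of the inverse is the reciprocal of the distance from column $j$ of $G+Y$ to the span of the other columns. That distance is below $\delta/k$ with probability at most $\delta/k$. ∎

We also use Chernoff bounds, the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for symmetric $X,Y$, and McDiarmid's inequality. The last says that a function of $r$ independent variables, each of which changes it by at most $b$, falls at least $x$ below its mean with probability at most $e^{-2x^2/(rb^2)}$.

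## 3 Approach

The output is $B_nW_0$, where $B_n=(I+\eta_nA_n)\cdots(I+\eta_1A_1)$. The analysis in [2] needs $\Delta\sum\eta_i\gtrsim\log d$ to overcome the random start. It needs $\mathcal V\sum\eta_i^2\lesssim1$ to apply Chebyshev's inequality. By Cauchy–Schwarz, these two conditions force $n\gtrsim\mathcal V\log^2d/\Delta^2$.

To see what is really necessary, divide the run into about $\log d$ windows, each with $\Delta\sum\eta_i\approx1$. We show that a window of length $\rho\ell$ can, with probability $e^{-O(\ell)}$, erase all progress made so far on a given eigenvector. There are about $k\log d$ opportunities for this, so $\ell$ must be of order $\log(k\log d)$. The erasure comes from a planar identity.

**Lemma 3.1 (Erasure).** *For $\gamma_+,\gamma_-\ge2$, there are unit vectors $u_\pm\in\mathbb R^2$ such that $X_\pm=I+(e^{\gamma_\pm}-1)u_\pm u_\pm^\top$ satisfy $e_1^\top X_-X_+e_1=0$.*

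*Proof.* Put $b=e^{\gamma_+}-1>6$ and $u_+=(\cos\psi,\sin\psi)$. The second coordinate of $X_+e_1$ minus the first is $b(\cos\psi\sin\psi-\cos^2\psi)-1$. This is negative at $\psi=0$ and equals $b/5-1>0$ when $\tan\psi=2$. So some $u_+$ makes $X_+e_1$ parallel to $e_1+e_2$. By reflection, some $u_-$ makes $X_-e_1$ parallel to $e_1-e_2$. Since $X_-$ is symmetric, the claim follows. ∎

**Theorem 3.1 (Lower bound).** *Let $\rho\ge48$ and $k\le d^{1/100}$. There are $\Sigma,\mathcal M,\mathcal V$, with parameter $\rho$ and $\lambda_k/\Delta\le26$, such that the following holds. For every $n\le c\rho\log d\log(k\log d)$ and all $\eta_1,\dots,\eta_n\ge0$, some instance with these values and symmetric PSD samples has*
$$\operatorname{err}(W_n)\ge1-d^{-1/10}$$
*with probability $1-o(1)$ as $d\to\infty$. If $\rho\ge8d$, one can take $A_i=x_ix_i^\top$ with $\|x_i\|\le1$.*

For the converse, we follow the trajectory started at the true eigenspace. It is exponentially unlikely to move far in any one window. While it stays close, the random trajectory contracts toward it.

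**Theorem 3.2 (Upper bound).** *Let $d\ge3$ and $0<\delta\le1/24$. Set*
$$\beta=C\rho\log\frac{k\log d}{\delta},\qquad n_0=\Big\lceil5\beta\log\frac d\delta\Big\rceil,\qquad \tau_t=\frac2{\beta+(t-n_0)_+},\qquad \eta_t=\frac{\tau_t}{\Delta-\tau_t\lambda_k}.$$
*For each $n\ge n_0$, put $n'=\beta+n-n_0$. With probability at least $1-6\delta$,*
$$\operatorname{err}(W_n)\le C'\left(\frac{\mathcal V\log(k/\delta)}{\Delta^2n'}+\Big(\frac{\rho\log(k/\delta)}{n'}\Big)^2\right),$$
*where $C'$ is an absolute constant.*

## 4 Main Results

*Proof of Theorem 1.2.* Theorem 3.2 with $\delta=1/24$ and $n=Cn_0$ gives the upper bound. For $k\le d^{1/100}$, the lower bound is Theorem 3.1. For larger $k$, we have $\log^2k\ge c\log d\log(k\log d)$, so Theorem 1.4 applies. Its samples, described in Section 5.3, are PSD with $\lambda_k/\Delta=3/2$. They have rank at most one when $\rho\ge3k$. ∎

Theorem 1.3 also separates Oja's algorithm from matrix Bernstein on i.i.d. data with $k=1$.

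**Corollary 4.1.** *Suppose a constant step $\eta\le1$ gives error at most $1/2$ at time $n$, with probability at least $3/4$, on all i.i.d. instances with $k=1$, $0\preceq A\preceq I$ and $\Delta=1/4$. Then $n=\Omega(\log d\sqrt{\log\log d})$. The batch method needs $O(\log d)$ samples on this class.*

*Proof.* Theorem 1.3 forces $\eta\le C/\sqrt{\log\log d}$. On the instance $A\equiv vv^\top/4$, we have $\mathbb E\langle w_n,v\rangle^2\le e^{\eta n}/d$. Hence $\eta n\ge\log d-O(1)$. ∎

## 5 Bounding the Burn-in of Oja's Algorithm

### 5.1 Proof of Theorem 3.1

Put $\lambda=2/\rho\le1/24$ and $\Sigma=\lambda(I+P)$, where $P$ projects onto $e_1,\dots,e_k$. By Lemma 2.1(a), samples $0\preceq A_i\preceq I$ with this mean have parameter $\rho$. Call $\sum\lambda\eta_i$ the *drift* of a set of steps. We first assume that $\lambda\eta_i\le1/24$ for all $i$, and remove this assumption at the end.

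**The sampling rule.** At step $i$ we specify:

- planes $\Pi_a=\operatorname{span}(e_a,e_{j(a)})$ for $a\le k$, with distinct $j(a)>k$;
- an orthonormal basis $u_a,u_a^\perp$ of each plane;
- a scale $s_i\le1$ such that $p_i=\lambda/s_i\le1/8$.

The matrix $A_i$ is block diagonal and equals $\lambda I$ on the complement of the planes. Independently for each $a$, its block on $\Pi_a$ is $s_iuu^\top$, where $u$ is each of $u_a,u_a^\perp,e_a$ with probability $p_i$. We call this a *hit*. With the remaining probability $1-3p_i$, the block is zero. Thus $\mathbb EA_i=\Sigma$. The *default* choice is $j(a)=k+a$, $u_a=e_a$ and $s_i=\min(1,1/\eta_i)$.

The first lemma handles irregular step sizes.

**Lemma 5.1.** *Let $\mathcal I$ be an interval of steps with drift in $[20,21]$ and $\lambda|\mathcal I|\le\ell$, where $\ell\ge1$. There are scales with $p_i\le3\lambda\max(1,\eta_i)$, and a number $\gamma\ge2$, with the following property. For any fixed plane $\Pi_a$ and basis, the product of the updates in $\mathcal I$ restricted to $\Pi_a$ equals $I+(e^\gamma-1)u_au_a^\top$ with probability at least $e^{-C\ell}$.*

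*Proof.* Let $\theta=\log(1+1/\ell)\ge1/(2\ell)$. Call $i$ *active* if $\eta_i\ge1/\ell$. The inactive steps have total drift at most $1$, and we give them $s_i=1$.

For active $i$, let $g_i$ be the largest multiple of $\theta$ not exceeding $\log(1+\min(\eta_i,1))$. Define $s_i$ by $1+\eta_is_i=e^{g_i}$. Rounding loses at most a factor two, so
$$\tfrac13\min(\eta_i,1)\le\eta_is_i\le\min(\eta_i,1).$$
This gives the bound on $p_i$. Hence $p_i\le1/8$ and $\sum_{\mathcal I}p_i\le3(\ell+21)$.

Let $S$ contain each active $i$ independently with probability $p_i$, and put $\Gamma=\sum_{i\in S}g_i$. Since $\lambda\eta_i/2\le p_ig_i\le\lambda\eta_i$ and $g_i\le1$, we have $9\le\mathbb E\Gamma\le21$ and $\operatorname{Var}\Gamma\le21$. By Chebyshev's inequality, $\Gamma\in[2,28]$ with probability at least $1/2$. As $\Gamma$ is a multiple of $\theta$, some value $\gamma\ge2$ has probability at least $1/(112\ell)$.

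Fix a set $S_0$ of active steps. The probability that $\Pi_a$ is hit along $u_a$ at the steps of $S_0$, and receives no other hit, is
$$\prod_{i\in S_0}p_i\prod_{i\in\mathcal I\setminus S_0}(1-3p_i)\ \ge\ \mathbb P(S=S_0)\,e^{-18(\ell+21)}.$$
Sum this over all $S_0$ with $\sum_{S_0}g_i=\gamma$. ∎

Let $m=\lfloor(\log d)/2000\rfloor$. Working backward from step $n$, cut off consecutive intervals with drift in $[20,21]$. Stop when there are $2m$ of them or the steps run out.

**Case 1: the steps run out.** The total drift is at most $42m\le0.021\log d$. Use the default choice throughout. For every $w$,
$$\mathbb E\|P(I+\eta_iA_i)w\|^2\le(1+6\lambda\eta_i)\|Pw\|^2.$$
With probability $1-o(1)$, the initial subspace contains a unit vector $w$ with $\|Pw\|^2\le d^{-1/4}$. For such a vector, $\mathbb E\|PB_nw\|^2\le d^{-0.124}$ and $\|B_nw\|\ge1$. Markov's inequality and Lemma 2.1(b) finish this case.

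**Case 2: there are $2m$ intervals.** Pair them into blocks $b=1,\dots,m$, in order of time. Call a block *short* if its length is at most $\ell/\lambda$, where $\ell$ is chosen below. If $n\le m\ell/(2\lambda)$, at least half the blocks are short.

The planes stay fixed within each block. At the start of a block, take as $j(1),\dots,j(k)$ the $k$ indices $j>k$ with smallest $\mathbb E\|P_We_j\|^2$, where $W$ is the current subspace. These expectations depend only on the distributions chosen earlier, so the samples remain independent. Since $\sum_j\|P_We_j\|^2=k$, each chosen index satisfies $\mathbb E\|P_We_j\|^2\le2k/d$.

In a short block, apply Lemma 5.1 to both halves. Use the direction $u_+$ of Lemma 3.1 in the first half and $u_-$ in the second. Elsewhere, use the default directions and scales.

Say that a short block *erases* $a$ if the product of its updates has $(a,a)$ entry zero. These events are independent over $a$ and over short blocks. Each has probability at least $e^{-C_1\ell}$ for an absolute constant $C_1$. Take
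$$\ell=\big\lfloor\log(km)/(2C_1)\big\rfloor.$$
Then some erasure occurs with probability at least $1-e^{-\sqrt{km}/2}=1-o(1)$. Also $m\ell/(2\lambda)\ge c\rho\log d\log(k\log d)$, as required.

It remains to show that the algorithm cannot recover. Fix $a$. Let $y_b=\|P_We_a\|$ at the end of block $b$, and let $r_b=\|P_We_{j(a)}\|$ at its start. Let $L_b$ be the product of $1+\eta_is_i$ over the hits of $\Pi_a$ in that block. The updates preserve $\Pi_a$ and $\Pi_a^\perp$, and they shorten no vector. Hence
$$y_b\le L_b(y_{b-1}+r_b),\qquad\text{and}\qquad y_b\le L_br_b\ \text{ if block }b\text{ erases }a.$$
If $a$ is ever erased, it follows that $y_m\le(\prod_bL_b)\sum_br_b$. Moreover,
$$\mathbb E\prod_bL_b\le e^{3\cdot42m}\le d^{0.063},\qquad \mathbb E\sum_br_b\le m\sqrt{2k/d}.$$
Apply Markov's inequality and a union bound over $a\le k\le d^{0.01}$. With probability $1-o(1)$, every $a$ has $\prod_bL_b\le d^{0.1}$ and $\sum_br_b\le d^{-0.2}$. An erased index then has $y_m\le d^{-0.1}$, and Lemma 2.1(b) finishes this case.

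**Arbitrary step sizes.** Add $24\lambda I$ to every sample. This makes $\lambda_k/\Delta=26$ and leaves $\mathcal M,\mathcal V,\Delta$ unchanged. Up to scalars, the updates become $I+\eta_i'A_i$ with $\eta_i'=\eta_i/(1+24\lambda\eta_i)$. Since $\lambda\eta_i'\le1/24$, the construction applies to the steps $\eta_i'$.

**Rank-one samples.** Suppose $\rho\ge8d$, so that $\lambda d\le1/4$. Here we do not add a multiple of $I$. Let $t$ be the last step with $\lambda\eta_t>d^{-0.1}$, and put $t=0$ if there is none. Through step $t$, use $x=\sqrt d\,\Sigma^{1/2}z$ with $z$ uniform on the sphere. Apply the construction to the later steps, with two changes:

- Make the $3k$ possible hits mutually exclusive, each still of probability $p_i$.
- Replace the block $\lambda I$ by further exclusive outcomes $e_je_j^\top$, each of probability $\lambda$, one for every coordinate outside the planes.

Since $p_i\le3d^{-0.1}$, these probabilities sum to less than one. On the remaining event, set $x=0$.

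Independence between planes was used only to show that some erasure occurs. The new hit pattern at step $i$ is within total variation $(3kp_i)^2$ of the old one. Summed over the short blocks, this is $O(k^2d^{-0.1}m\ell)=o(1)$. So Case 2 is unchanged.

In Case 1 with $t\ge1$, we need a unit vector in $W_t$ whose projection by $P$ has squared norm at most $d^{-1/4}$. Take any unit $w\in W_{t-1}$, and let $w'=w+\eta_t\langle x,w\rangle x$. Let $\hat w$ be the unit vector along $\Sigma^{1/2}w$. With probability $1-o(1)$,
$$\|\eta_t\langle x,w\rangle x\|\ge\lambda\eta_td\,|\langle z,\hat w\rangle|\ge d^{0.3},\qquad \frac{\|Px\|}{\|x\|}\le\sqrt2\,\|Pz\|\le d^{-0.3}.$$
Then $\|Pw'\|/\|w'\|\le3d^{-0.3}$, which suffices. ∎

### 5.2 Proof of Theorem 1.3

With i.i.d. samples we cannot switch to a fresh plane after an erasure, and later noise would normally undo it. We instead take a tensor product of many planes, arranged so that every long interval erases at least one factor.

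**The distribution.** Let $\varepsilon=10^{-4}$ and $\ell=\lceil C_0/\eta\rceil$, with $C_0$ a large constant. Take $u_\pm$ from Lemma 3.1 with $\gamma_\pm=\ell\log(1+\varepsilon\eta)\ge2$.

The four *letters* are the matrices $\varepsilon uu^\top$ with $u\in\{u_+,u_+^\perp,u_-,u_-^\perp\}$. Their average is $\varepsilon I/2$. The *null word* consists of $\ell$ letters $u_+$ followed by $\ell$ letters $u_-$. The product of its updates has $(1,1)$ entry zero. Set
$$J=\lceil e^{60\ell}\rceil,\qquad m=8J\ell,\qquad h=m^{5\ell},\qquad T=h^2.$$

We work in a tensor product of copies of $\mathbb R^2$, with $v=e_1\otimes\dots\otimes e_1$. One *special* factor has frequency $1/m$. For each integer $0\le s\le\log_2T$, there are $J$ factors of *level* $s$, each with frequency $\ell/(2^sm)$. The frequencies sum to at most $1/2$.

Define a distribution $\mathcal D$ as follows.

- With probability $1/2$, output $vv^\top$. Call this a *boost*.
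- For each factor, with probability equal to its frequency, output a uniformly random letter on that factor, tensored with the identity on the others.
- Otherwise output zero.

The distribution in the theorem draws from $\mathcal D$ with probability $1/2$ and outputs zero otherwise. Its mean is $vv^\top/4$ plus a multiple of the identity. Let $d_0$ be the dimension of the tensor product, so $\log\log d_0=O(\ell)$. Pad all matrices with zeros to dimension $d$. The eigengap is $1/4$.

We first study $T$ independent draws from $\mathcal D$. For an interval $\mathcal I$, let $R(\mathcal I)$ be the ordered product of its updates with the boosts omitted. The scalar $v^\top R(\mathcal I)v$ is a product over the tensor factors. It vanishes if some factor receives exactly the null word during $\mathcal I$.

A *trap* is an interval of $2m+2\ell$ steps whose middle $2\ell$ steps spell the null word on the special factor, and whose other steps contain no letter on that factor.

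**Lemma 5.2.** *With probability at least $1-\varepsilon$, both of the following hold within $[1,T]$:*

1. *$v^\top R(\mathcal I)v=0$ for every interval with $|\mathcal I|\ge m$;*
2. *every interval of length $h$ contains a trap.*

*Proof.* Fix $\mathcal I$, and choose $s$ with $2^sm\le|\mathcal I|<2^{s+1}m$. The number $r$ of letters of level $s$ in $\mathcal I$ is binomial, with mean in $[J\ell,2J\ell]$. So $J\ell/2\le r\le3J\ell$, except with probability $2e^{-J\ell/12}$.

Given such an $r$, these letters are independent and uniform over $4J$ possibilities. A given factor of level $s$ receives exactly the null word with probability
$$\binom r{2\ell}(4J)^{-2\ell}(1-1/J)^{r-2\ell}\ge16^{-2\ell}e^{-6\ell}\ge e^{-12\ell}.$$
Changing one letter changes the number of such factors by at most $2$. By McDiarmid's inequality, the probability that there are none is at most $\exp(-Je^{-24\ell}/(6\ell))\le e^{-\sqrt J}$.

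A given interval of $2m+2\ell$ steps is a trap with probability $(4m)^{-2\ell}(1-1/m)^{2m}\ge m^{-3\ell}$. An interval of length $h$ contains at least $m^{4\ell}$ disjoint candidates. The total failure probability is therefore at most $3T^2e^{-\sqrt J}+Te^{-m^\ell}$. Since $\log T=O(\ell^2)$, this is below $\varepsilon$ for large $C_0$. ∎

**Lemma 5.3.** *The product $B$ of the $T$ updates satisfies $\mathbb E\log\|B\|\le3\varepsilon\eta T$.*

*Proof.* Expand every boost factor $I+\eta vv^\top$. Then $B$ is $R([1,T])$ plus the sum, over nonempty sets of boost times $t_1<\dots<t_r$, of
$$\eta^r\,R((t_r,T])\,v\ \prod_{i<r}\big(v^\top R((t_i,t_{i+1}))\,v\big)\ v^\top R([1,t_1)).$$
Each such term has norm at most $\eta^re^{\varepsilon\eta T}$.

Assume the event of Lemma 5.2, and consider a nonzero term. Every gap $(t_i,t_{i+1})$ has fewer than $m$ steps. Suppose $t_r-t_1\ge h$. Then $[t_1,t_r]$ contains a trap. The middle of the trap has no boosts, so it lies in one gap. That gap is shorter than $m$, so it lies inside the trap. The special factor therefore receives exactly the null word in that gap, and the term vanishes. This is a contradiction.

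So $t_r-t_1<h$ in every nonzero term. For fixed $t_1$, the weights $\eta^r$ of these terms sum to at most $\eta(1+\eta)^h\le2^h$. Thus
$$\|B\|\le2T\,2^he^{\varepsilon\eta T}.$$
Outside the event, $\|B\|\le e^{\eta T}$. Finally, $h+\log(2T)\le\varepsilon\eta T$, because $\eta T\ge h^2/\ell$. ∎

Now start from any unit vector, and let $f_t=\mathbb E\langle w_t,v\rangle^2$ after $t$ draws from $\mathcal D$. No update shortens a vector. A boost applied to a unit vector with overlap $y$ raises the logarithm of its norm by
$$\tfrac12\log\big(1+(2\eta+\eta^2)y^2\big)\ge y^2\log(1+\eta)\ge\eta y^2/2,$$
where the first inequality is concavity. Boosts have probability $1/2$. Applying Lemma 5.3 to any $T$ consecutive draws gives
$$\frac1T\sum_{j<T}f_{t+j}\le12\varepsilon\qquad\text{for every }t\ge0.$$

After $n$ steps of the actual distribution, the number of draws from $\mathcal D$ is $\mathrm{Bin}(n,1/2)$. Shifting this law by one changes it by at most $n^{-1/2}$ in total variation. Averaging over the shifts $j<T$ yields
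$$\mathbb E\langle w_n,v\rangle^2\le12\varepsilon+T/\sqrt n.$$
This is at most $1/100$ for $n\ge T^3=e^{O(1/\eta^2)}$.

For $n<T^3$, use the random start. The projection of $w_0$ onto the tensor product has expected squared norm $d_0/d$, so $\mathbb E\langle w_n,v\rangle^2\le4^nd_0/d$. This is at most $1/100$ when $\log\log d\ge C/\eta^2$. ∎

### 5.3 Proof of Theorem 1.4

Use the planes $\Pi_a=\operatorname{span}(e_a,e_{k+a})$ for $a\le k$. At each step, each plane is hit with probability $p=3/\rho$. The hits are mutually exclusive if $kp\le1$, and independent otherwise.

A hit on $\Pi_a$ contributes $uu^\top$. With probability $1/2$ we take $u=e_a$, and otherwise $u$ is uniform on the unit circle of $\Pi_a$. The mean on each plane is $p\operatorname{diag}(3/4,1/4)$. By Lemma 2.1(a), the parameter is $\rho$. By conditioning, we may assume that the step sizes are deterministic.

**Lemma 5.4.** *Apply $N$ hits, with arbitrary step sizes, to a uniformly random line in $\Pi_a$. The final line makes an angle greater than $\pi/4$ with $e_a$ with probability at least $\frac12e^{-44\sqrt N}$.*

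*Proof.* Put $\tau_i=\eta_i/(1+\eta_i)$, indexing by hits. Let $\omega_i$ be the largest number such that the law of the line after $i$ hits dominates $\omega_i$ times the uniform law. Then $\omega_0=1$.

An update acts on angles with derivative at most $1+\eta_i$. Also, a hit with uniform $u$ preserves the uniform law. Hence
$$\omega_i\ge\max(1-\tau_i,\tfrac12)\,\omega_{i-1}\ge e^{-2\tau_i}\omega_{i-1}.\tag{1}$$

If $u$ makes angle $\psi$ with the line, the line turns by $\psi-\arctan(\tan\psi/(1+\eta_i))$. On $[-\pi/4,\pi/4]$, this function is odd and has derivative in $[0,\tau_i]$. At $\pi/4$ it equals $\arctan(\eta_i/(2+\eta_i))\ge\pi\tau_i/8$. So, whatever the current line, the law of the turn dominates $1/8$ times the uniform law on $[-\pi\tau_i/8,\pi\tau_i/8]$.

Consider an interval $\mathcal I$ of hits with $\sum_{\mathcal I}\tau_i\in[8,9]$. The sum of the corresponding independent uniform variables has a symmetric unimodal density supported in $[-9\pi/8,9\pi/8]$. The sum is at least $\pi/2$ with probability at least $4^{-|\mathcal I|}$. Its density on $[-\pi/2,\pi/2]$ is therefore at least $4^{-|\mathcal I|}/\pi$. It follows that $\omega\ge32^{-|\mathcal I|}$ at the end of $\mathcal I$.

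For $N\ge1$, cut $r=\lceil\sqrt N\rceil$ such intervals from the end. If the hits run out, (1) gives $\omega_N\ge e^{-18r}$. Otherwise one interval has length at most $r$, and (1) gives $\omega_N\ge32^{-r}e^{-18r}$. In both cases $\omega_N\ge e^{-44\sqrt N}$. Half of all lines make an angle greater than $\pi/4$ with $e_a$. ∎

The subspace $W_0$ is not a product over the planes, so failures in different planes are not independent. We work instead with the operators, which are conditionally independent.

Condition on which planes are hit at which times. With probability $1-o(1)$, there are at most $6ck\log^2k$ hits. Then at least half the planes receive at most $12c\log^2k$ hits. For small $c$, the probability in Lemma 5.4 is at least $q=k^{-1/4}$ on these planes.

Let $B^{(a)}$ be the product of the updates on $\Pi_a$. The matrices
$$Q_a=B^{(a)\top}\operatorname{diag}(1,-1)\,B^{(a)}$$
are conditionally independent, with eigenvalues $\mu_a^+>0>-\mu_a^-$. The fraction of lines on which $Q_a$ is negative is
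$$\tfrac2\pi\arctan\sqrt{\mu_a^-/\mu_a^+}\le\sqrt{\mu_a^-/\mu_a^+}.$$
On the planes just identified, this fraction has mean at least $q$. So it is at least $q/2$ with probability at least $q/2$. With probability $1-o(1)$, the set
$$S=\{a:\mu_a^-\ge q^2\mu_a^+/4\}$$
therefore has size at least $kq/8$.

Now condition on all the samples, and let $a_0\in S$ minimize $\mu_a^+$. Let $U\subset\mathbb R^{2k}$ be spanned by the $k$ negative eigenvectors and the positive eigenvector of $Q_{a_0}$. The projection of $W_0$ onto $\mathbb R^{2k}$ is a uniformly random $k$-dimensional subspace. As $\dim U=k+1$, it meets $U$ in a uniformly random line.

Represent that line by a standard Gaussian vector $(g_0,\dots,g_k)$ in the chosen eigenvectors. The form $\bigoplus_aQ_a$ takes on it the value
$$\mu_{a_0}^+g_0^2-\sum_a\mu_a^-g_a^2\ \le\ \mu_{a_0}^+\Big(g_0^2-\frac{q^2}4\sum_{a\in S}g_a^2\Big).$$
Since $q^2|S|\ge k^{1/4}/8$, this is negative with probability $1-o(1)$. In that event, some vector of $W_n$ has more than half its squared norm outside the top eigenspace. ∎

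### 5.4 Proof of Theorem 3.2

Work in the eigenbasis of $\Sigma$, with blocks of sizes $k$ and $d-k$. Put $\nu=\mathcal V/\Delta^2\le\rho$, and take $C$ large enough that $\rho\tau_t\le1/128$. Write $\mathbb E_t$ for expectation given the samples before step $t$. We drop the index $t$ where no confusion can arise. The normalized update is
$$X_t=\frac{I+\eta_tA_t}{1+\eta_t\lambda_k}=D+N,\qquad D=\operatorname{diag}(D_1,D_2),\quad D_1\succeq I,\quad 0\preceq D_2\preceq(1-\tau)I.$$
Here $N=\tau(A_t-\Sigma)/\Delta$ has mean zero and norm at most $\rho\tau$. Both of its second moments have norm at most $\nu\tau^2$.

**The reference trajectory.** Set $Z_0=0$. As long as $\|Z_{t-1}\|\le1$, put $R=\binom I{Z_{t-1}}$ and define $E_t,Z_t,F_t$ by
$$X_tR=\binom I{Z_t}E_t,\qquad F_t=[-Z_t\ \ I]\,X_t\binom0I.$$
These are well defined, because $E_t=D_1+[I\ 0]NR$ satisfies $\|E_t^{-1}\|\le2$. Let
$$\bar Z=D_2Z_{t-1}D_1^{-1},\qquad L=[-\bar Z\ \ I],\qquad K=RE_t^{-1}[I\ 0],\qquad H=N-NKN.$$
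We have $LDR=0$, so $Z_t-\bar Z=LNRE_t^{-1}$ and $[-Z_t\ \ I]=L(I-NK)$. We also have $NRE_t^{-1}=HRD_1^{-1}$. Together these give
$$Z_t=\bar Z+LHRD_1^{-1},\qquad E_t^{-1}=D_1^{-1}-D_1^{-1}[I\ 0]HRD_1^{-1},\qquad F_t=D_2+LH\binom0I.\tag{2}$$

The matrices $L,R$ are determined before step $t$ and have norm at most $\sqrt2$. Also $\|K\|\le3$. Since $H=N(I-KN)=(I-NK)N$,
$$\|H\|\le2\rho\tau,\qquad \|\mathbb E_tHH^\top\|,\ \|\mathbb E_tH^\top H\|\le4\nu\tau^2,\qquad \|\mathbb E_tH\|\le3\nu\tau^2.\tag{3}$$
The last bound follows from $|x^\top NKNy|\le3\|N^\top x\|\|Ny\|$ and Cauchy–Schwarz.

Define $\phi_\theta(Z)=\frac1k\sum_{i\le k}\cosh(\theta\sigma_i(Z))$, where the $\sigma_i$ are the singular values.

**Lemma 5.5.** *If $\|Z_{t-1}\|\le1$ and $0\le\theta\le1/(8\rho\tau_t)$, then*
$$\mathbb E_t\phi_\theta(Z_t)\le e^{16\nu\tau_t^2(\theta^2+\theta)}\,\phi_{(1-\tau_t)\theta}(Z_{t-1}).$$

*Proof.* Let $\xi=Z_t-\mathbb E_tZ_t$, and let $\mathcal H(Z)=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}$. By (2) and (3), $\|\xi\|\le8\rho\tau$. The matrix $U=\mathbb E_t\mathcal H(\xi)^2$ is block diagonal, with $\|U\|\le16\nu\tau^2$ and $\operatorname{tr}U\le32k\nu\tau^2$.

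Golden–Thompson and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E_t\operatorname{tr}e^{\theta\mathcal H(\bar Z+\xi)}\le\operatorname{tr}e^{\theta\mathcal H(\bar Z)}+\theta^2\operatorname{tr}\big(e^{\theta\mathcal H(\bar Z)}U\big).$$
Odd powers of $\mathcal H(\bar Z)$ have zero diagonal blocks. So the last trace equals
$$\operatorname{tr}U+\operatorname{tr}\big((\cosh\theta\mathcal H(\bar Z)-I)U\big)\le16\nu\tau^2\cdot2k\,\phi_\theta(\bar Z).$$
Since $\operatorname{tr}e^{\theta\mathcal H(Z)}=2k\phi_\theta(Z)+d-2k$, we obtain
$$\mathbb E_t\phi_\theta(\bar Z+\xi)\le(1+16\nu\tau^2\theta^2)\,\phi_\theta(\bar Z).$$
The remaining shift $\mathbb E_tZ_t-\bar Z$ has norm at most $6\nu\tau^2$, and costs a factor $e^{6\nu\tau^2\theta}$. Finally, $\sigma_i(\bar Z)\le(1-\tau)\sigma_i(Z_{t-1})$. ∎

Put $\tau_0=\tau_1$. The schedule satisfies $0\le1/\tau_t-1/\tau_{t-1}\le1/2$, which implies
$$(1-\tau_t)\tau_{t-1}\le(1-\tau_t/2)\tau_t.\tag{4}$$

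**The reference trajectory stays close.** Let $\theta_t=1/(128\rho\tau_t)\ge1$. By (4), $(1-\tau_t)\theta_t\le(1-\tau_t/2)\theta_{t-1}$. Convexity of $\log\cosh$ and Jensen's inequality give $\phi_{s\theta}\le\phi_\theta^s$ for $s\in[0,1]$. Lemma 5.5 and the weighted AM–GM inequality then yield
$$\mathbb E_t\phi_{\theta_t}(Z_t)\le(e^{\theta_t/2})^{\tau_t/2}\,\phi_{\theta_{t-1}}(Z_{t-1})^{1-\tau_t/2}\le\phi_{\theta_{t-1}}(Z_{t-1})+\tau_te^{\theta_t/2}.$$
The sequence $\theta_t$ is nondecreasing. So $e^{-\theta_t}\phi_{\theta_t}(Z_t)$ increases in conditional expectation by at most $\tau_te^{-\theta_t/2}$. At the first time that $\|Z_t\|>1$, it is at least $1/(2k)$.

Let $\mathcal G$ be the event that $\|Z_t\|\le1$ for all $t\le n$. Optional stopping gives, for large $C$,
$$\mathbb P(\mathcal G^c)\le2k\Big(e^{-\theta_1}+\sum_{t\ge1}\tau_te^{-\theta_t/2}\Big)\le2k\Big(6+10\log\frac d\delta\Big)e^{-\beta/(512\rho)}\le\delta.$$

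**Its final error.** Fix $0\le\theta\le1/(8\rho\tau_n)$. Put $\theta_t'=\theta\prod_{j=t+1}^n(1-\tau_j)$ and $\pi_t=\prod_{j=t+1}^n(1-\tau_j/2)$. By (4), $\tau_t\theta_t'\le\tau_n\theta\pi_t$. By telescoping, $\sum_t\tau_t\pi_t\le2$. Applying Lemma 5.5 backward from $n$, with the parameters $\theta_t'$, gives
$$\mathbb E\big[e^{\theta\|Z_n\|}\mathbf 1_{\mathcal G}\big]\le2k\,e^{32\nu\tau_n(\theta^2+\theta)}.$$
Apply Markov's inequality and optimize $\theta$. On $\mathcal G$, outside an event of probability $\delta$,
$$\|Z_n\|\le C\Big(\sqrt{\nu\tau_n\log(k/\delta)}+\rho\tau_n\log(k/\delta)\Big).\tag{5}$$

**The random start is forgotten.** Let $T_t=\begin{pmatrix}I&0\\Z_t&I\end{pmatrix}$. On $\mathcal G$, the matrix $T_t^{-1}X_tT_{t-1}$ is block upper triangular, with diagonal blocks $E_t,F_t$. Put $E=E_n\cdots E_1$ and $F=F_n\cdots F_1$. Then
$$X_n\cdots X_1=T_n\begin{pmatrix}E&EY\\0&F\end{pmatrix}$$
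for some $Y$ determined by the samples. Represent $W_0$ by a standard Gaussian matrix $\binom{G_1}{G_2}$. Then $W_n$ is the column span of $\binom I{Z_n+\Xi}$, where
$$\Xi=FG_2(G_1+YG_2)^{-1}E^{-1}.$$

By (2) and (3),
$$\mathbb E_tF_t^\top F_t\preceq e^{-2\tau_t+18\rho\tau_t^2}I,\qquad \mathbb E_tE_t^{-1}E_t^{-\top}\preceq e^{17\rho\tau_t^2}I.$$
Iterating gives
$$\mathbb E\big[\|F\|_F^2\mathbf 1_{\mathcal G}\big]\le d\,e^{\sum_t(-2\tau_t+18\rho\tau_t^2)},\qquad \mathbb E\big[\|E^{-1}\|_F^2\mathbf 1_{\mathcal G}\big]\le k\,e^{17\rho\sum_t\tau_t^2}.$$
Apply Markov's inequality to these two quantities and to $\|G_2\|_F^2$. Apply Lemma 2.1(c) to $G_1$. On $\mathcal G$, outside an event of probability $4\delta$,
$$\|\Xi\|^2\le(d/\delta)^7e^{-\sum_t\tau_t}\le(\delta/d)^3(2\beta/n')^2=O\big((\rho/n')^2\big).$$
Combine this with (5), the identity $\tau_n=2/n'$ and Lemma 2.1(b). The total failure probability is at most $6\delta$. ∎

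## 6 Conclusion and Future Work

In the model of [2], Oja's algorithm with the best deterministic step sizes misses the matrix Bernstein sample bound by a factor of order exactly $\log\log d$. For $k$ components the factor is $\log(k\log d)$. These statements are asymptotic, and we have not optimized their constants. They concern Oja's algorithm, not every streaming method. We leave the following questions open here.

- **Identical distributions.** For $k=1$ and i.i.d. samples, our lower bound covers only constant step sizes, and gives a factor $\sqrt{\log\log d}$. We do not determine the i.i.d. burn-in under the best schedule. Nor do we know whether Theorem 1.3 can hold with rank-one samples.
- **Other step size rules.** The instances of Theorems 1.3 and 3.1 use exact cancellations that depend on the step sizes, so they do not cover random schedules. Theorem 1.4 does cover them. None of our lower bounds covers steps chosen from the data.
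- **Very small increments.** Our hard instances have $\mathcal M/\Delta\asymp\mathcal V/\Delta^2$. When $\mathcal M/\Delta$ is much smaller, exact cancellations become less likely, and the burn-in for one component may be shorter.
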